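# Pure privacy from the gross-error sensitivity: what the factor √log n buys

Claude

*Autonomous unpublished manuscript*

## Abstract

Avella-Medina proposed releasing a robust estimator with Gaussian noise proportional to its empirical gross-error sensitivity, inflated by $\sqrt{\log n}$. The inflation serves to absorb an approximation error, and the resulting $(\varepsilon,\delta)$ guarantee requires regularity at every data set. We ask what the inflation achieves by itself, and find that it is the price of pure differential privacy in high dimension. We consider an arbitrary $p$-dimensional statistic and assume only that its gross-error sensitivity is stable and describes the effect of one record on a typical sample. With an inflation of order $\sqrt{\min(p,\log n)}$ as $p\to\infty$, the mechanism is asymptotically equivalent in total variation to an algorithm that is $(\varepsilon,0)$-private on all data sets. This order is optimal, and we locate the dimension-free threshold within a factor of two. The data distribution need not be known: one algorithm serves all positive continuous densities on a cube, or a regular parametric model of dimension $n/\log^3 n$. No distribution-free version exists. The main tool is a weighted form of Plünnecke's inequality from additive combinatorics.

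## 1 Introduction

Differential privacy constrains an algorithm on all data sets, including those that no statistical model would produce. Robust statistics measures sensitivity at the sample in hand. Avella-Medina (2021) connected the two by releasing a $p$-dimensional M-estimator $T$ as

$$
A_\lambda=T(F_n)+\frac{\lambda\,\gamma(T,F_n)}{\varepsilon n}Z,\qquad Z\sim N(0,I_p), \tag{1}
$$

where $\gamma(T,F_n)$ is the empirical gross-error sensitivity and $\lambda=5\sqrt{2\log(n)\log(2/\delta)}$. The factor involving $\delta$ is the usual cost of Gaussian noise. The factor $\sqrt{\log n}$ is a safety margin, which makes the gross-error sensitivity dominate the smooth sensitivity. That argument needs the Jacobian of the estimating equation to be well conditioned at every data set, a requirement that already fails for Huber's location estimator.

Suppose we know only that $\gamma/n$ measures the effect of one record on a *typical* sample. Is some margin then enough to make (1) behave like a private algorithm, and how large must it be? It is not evident that any margin suffices. Privacy propagates along chains of replacements, and the assumption says nothing about what two replacements can do.

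### 1.1 Our contribution

Put $m=\sqrt{\min(p,\,2\log n)}$.

**(a)** If $\lambda\to\infty$ and $\liminf\lambda/m>4$, then (1) is asymptotically equivalent to an $(\varepsilon,0)$-private algorithm (Theorem 1). The statistic and its dimension are arbitrary. The original multiplier qualifies for every $\delta\le1$, so the safety margin alone pays for pure privacy.

**(b)** The conclusion fails for a high-dimensional sample mean when $\limsup\lambda/m<2$ (Theorem 4). Moreover, for $p\le\sqrt n$ no algorithm improves in general on the error rate $\gamma m\sqrt p/(\varepsilon n)$ (Theorem 5). Both bounds allow $\delta=1/n$.

**(c)** Behind (a) is a finite-sample result for general randomized algorithms (Theorem 2). It makes an algorithm private at a cost that does not depend on $n$, simultaneously for a large class of possibly dependent data laws. This uniformity lets us treat unknown distributions (Theorem 3).

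These are existence results. The private algorithms we construct are not computationally efficient.

### 1.2 Related work

Noise proportional to the local sensitivity is not private in general (Nissim et al., 2007). The usual remedies require stability under many simultaneous changes. They include smooth sensitivity, propose-test-release (Dwork and Lei, 2009; Thakurta and Smith, 2013), inverse sensitivity (Asi and Duchi, 2020), and reductions from robustness (Asi et al., 2023; Hopkins et al., 2023).

The closest guarantees for arbitrary real statistics are those of Linder et al. (2025). They require regularity on all subsamples obtained by deleting up to order $\varepsilon^{-1}\log(1/\delta)$ records, and show that this depth is needed in their setting. We require it only at depth one, with high probability, and pay with an assumption on the model. Efficient methods for structured M-estimators are given by Avella-Medina et al. (2023) and Asi et al. (2025). Chen et al. (2026) study private release of the empirical mean of a Gaussian sample.

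A second line of work strengthens privacy guarantees. Lin et al. (2025) convert approximate to pure privacy, with the dimension taking the place of $\log(1/\delta)$. Blanc et al. (2025) start from weaker notions and enlarge the sample polynomially. Rogers et al. (2016) show that on product distributions approximate privacy has max-information bounds like those of pure privacy. Borgs et al. (2018) extend an algorithm from a subset of data sets, provided it is already private for pairs at every distance in that subset. Our final normalization, with its factor of two, is the same as theirs.

Our method is related to Lipschitz testing. Chakrabarty et al. (2017) bound the distance to a Lipschitz function by a sum of $n$ coordinatewise distances, whereas we need a bound without this sum. Vertex boundaries in the hypercube have been controlled through the routing theorem of Lehman and Ron (2001); see Chakrabarty and Seshadhri (2024). We adapt instead the minimization argument with which Petridis (2012) proved Plünnecke's inequality.

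### 1.3 Organization of the paper

Section 2 fixes the setting. Section 3 contains the main results, examples and lower bounds. Section 4 treats tests, and Section 5 concludes. The theorems are proved in the appendices.

*Notation.* Data sets are vectors $x\in\mathfrak X^n$, where $\mathfrak X$ is a Borel subset of a Euclidean space. Deleting record $i$ gives $x_{-i}$. Neighbors differ in one record. Under $F$, the records of $X$ are i.i.d. with law $F$. All objects may depend on $n$, except $\varepsilon$ and quantities called fixed. For algorithms $A,B$, the distance $d_{TV}(A(x),B(x))$ compares their output laws given $x$. Suprema of Borel functions over a record are universally measurable, and we complete measures where necessary.

## 2 Preliminaries

### 2.1 Differential privacy

An algorithm is $(\varepsilon,\delta)$-private if $\mathbb P(A(x)\in O)\le e^\varepsilon\,\mathbb P(A(x')\in O)+\delta$ for all neighbors and all measurable $O$. It is *$\varepsilon$-private* if $\delta=0$.

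A nonnegative function $w$ on $\mathfrak X^n$ is *$\tau$-smooth* if $w(x')\le e^\tau w(x)$ for all neighbors. Thus an algorithm is $\varepsilon$-private if its output density is $\varepsilon$-smooth in $x$. Privacy for unordered data sets is obtained by first permuting the records at random.

### 2.2 Noise calibrated to the gross-error sensitivity

Let $T$ and $\gamma$ be any Borel functions of data sets of size $n-1$ or $n$, with values in $\mathbb R^p$ and $(0,\infty)$. Define

$$
A_\lambda(x)=T(x)+\sigma(x)Z,\qquad \sigma=\lambda\gamma/(\varepsilon n).
$$

The motivating choice is $\gamma(x)=\sup_z\|\mathrm{IF}(z;T,F_n)\|$, set to one where it is zero, infinite or undefined.

**Remark 1.** Some modification of $A_\lambda$ is unavoidable. If $\mathfrak X=\mathbb R$ and $T$ is translation equivariant, then $A_\lambda$ is not $(\varepsilon,\delta)$-private for any $\delta<1$, whatever the function $\sigma$. Indeed, privacy keeps the total variation distance between neighboring outputs away from one. This bounds the ratio of their scales and their standardized mean difference. Chaining $n$ replacements then bounds $|T(x')-T(x)|/\sigma(x)$ over all $x'$, which contradicts equivariance.

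## 3 Purely private estimation

### 3.1 Assumptions

Let $\zeta_i(x)$ be the least $\zeta\in[0,\infty]$ such that every $x'$ with $x'_{-i}=x_{-i}$ satisfies

$$
n\|T(x')-T(x_{-i})\|\le e^{\zeta}\gamma(x_{-i}),\qquad
\Big|\log\frac{\gamma(x')}{\gamma(x_{-i})}\Big|\le\frac{\zeta}{\sqrt p}. \tag{2}
$$

It depends only on $x_{-i}$. Put $\zeta(x)=\max_i\zeta_i(x)$.

**Condition 1.** Under $F$, $\zeta(X)\to0$ in probability.

The first inequality in (2) says that $\gamma$ bounds Tukey's sensitivity curve. The second says that the noise level is itself stable, and is automatic when $\gamma$ is a deterministic bound. No rate of convergence is required.

A *model* $\mathfrak F$ is a collection of distributions, or of sequences of distributions indexed by $n$. Define

$$
\Delta_\tau(F,G)=\inf\{d_{TV}(F,H):\ H\text{ a distribution with } e^{-\tau}\le dH/dG\le e^\tau\}.
$$

**Condition 2.** For every fixed $\tau>0$ there is a $\tau$-private pilot estimator $\hat F$, taking values in a countable set of distributions, such that $n\Delta_\tau(F,\hat F)\to0$ in probability under every $F\in\mathfrak F$.

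The pilot only has to estimate the density within a constant factor, outside a set that the sample is unlikely to meet. The laws $F^n$ and $\hat F^n$ may be nearly singular. The condition does not involve $T$.

### 3.2 A general construction

**Theorem 1.** Fix $\varepsilon>0$ and assume Condition 2. If $\lambda\to\infty$ and $\liminf\lambda/m>4$, there is a sequence of $\varepsilon$-private algorithms $\tilde A$ such that

$$
\mathbb E_F\, d_{TV}\big(\tilde A(X),A_\lambda(X)\big)\to0
$$

for every $F\in\mathfrak F$ at which Condition 1 holds.

Privacy holds for every $n$ and all data sets. The conditions affect only accuracy. Every limit in probability or in distribution for $A_\lambda$ carries over to $\tilde A$, jointly with the data.

Since $5\sqrt{\log2}>4$, the multiplier in (1) is covered for all $\delta\le1$. For fixed $p$, any diverging $\lambda$ suffices. For $p\to\infty$, taking $\lambda=5m$ gives

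$$
\|\tilde A(X)-T(X)\|=O_P\Big(\frac{\gamma\sqrt{p\min(p,\log n)}}{\varepsilon n}\Big). \tag{3}
$$

For comparison, the standard purely private mechanism for Euclidean sensitivity has error of order $\gamma p/(\varepsilon n)$, and needs a global sensitivity bound.

The construction applies well beyond Gaussian noise. Let $A$ have a jointly measurable density $q(y\mid x)$ with respect to a $\sigma$-finite measure $\nu$. Choose nonnegative reference functions $q_i(y\mid x_{-i})$, not necessarily normalized, and a level $a\ge0$. Put

$$
\underline q=\min\big(q,\ e^{a}\min_iq_i\big),\qquad
\overline q=\max\big(q,\ e^{-a}\max_iq_i\big),\qquad
\eta(x)=\int(\overline q-\underline q)\,d\nu .
$$

We call $\eta$ the *defect* at level $a$. It vanishes at $x$ when all $n$ reference functions are within a factor $e^a$ of $q(\cdot\mid x)$.

**Theorem 2.** Let $P$ be a product distribution on $\mathfrak X^n$, let $\tau>0$, and let $A$ have bounded defect $\eta$ at level $a$. There is a $(4a+8\tau)$-private algorithm $\tilde A$ such that

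$$
\mathbb E_\Pi\, d_{TV}\big(\tilde A(X),A(X)\big)\le(1+1/\tau)\,\mathbb E_\Pi\,\eta(X)
$$

simultaneously for all distributions $\Pi$ on $\mathfrak X^n$ that have a $\tau$-smooth density with respect to $P$.

The records may be dependent under $\Pi$. This matters even for i.i.d. data, because conditioning on a private pilot produces exactly this kind of dependence.

**Theorem 3.** Assume Condition 2. Let a sequence of algorithms $A$ have uniformly bounded defects at a fixed level $a$, and fix $\varepsilon>4a$. There are $\varepsilon$-private algorithms $\tilde A$ with $\mathbb E_F\,d_{TV}(\tilde A(X),A(X))\to0$ for every $F\in\mathfrak F$ such that $\mathbb E_F\,\eta(X)\to0$.

### 3.3 Examples

The first two examples verify Condition 2, and the third verifies Condition 1.

**Example 1: Continuous densities.** Let $\mathfrak F$ consist of all positive continuous densities $f$ on $[0,1]^d$, with $d$ fixed. We use a perturbed histogram, as in Wasserman and Zhou (2010). Take a diverging number, at most $\sqrt n$, of congruent cubes. Add Laplace noise of scale $2/\tau$ to the counts, round to the nearest positive integer, and normalize.

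Every expected count is at least $\sqrt n\min f$. By Chernoff's inequality and a union bound, all noisy counts are within a factor $1+o_P(1)$ of the expected counts. Uniform continuity gives $\sup|\log(\hat f/f)|\to0$ in probability. Hence $\Delta_\tau(F,\hat F)=0$ with probability tending to one.

**Example 2: Parametric models of growing dimension.** Let $\Theta$ lie in a ball of fixed radius in $\mathbb R^d$, with $d=O(n/\log^3n)$. Suppose that for a fixed $L$, all $\theta\ne t$ and all $u>0$,

$$
\frac{\|t-\theta\|}{L}\le d_{TV}(F_t,F_\theta)\le L\|t-\theta\|,\qquad
F_\theta\Big\{\Big|\log\frac{f_t}{f_\theta}\Big|>u\Big\}\le2e^{-u/(L\|t-\theta\|)}.
$$

This covers Gaussian location, and linear (with unit Gaussian errors) and logistic regression with standard Gaussian design.

We use private minimum distance estimation; see Bun et al. (2019) and Aden-Ali et al. (2021). Take a net $\mathcal N\subset\Theta$ of mesh $\log^{-2}n$, with $\log|\mathcal N|=O(d\log\log n)$. Select $\hat t\in\mathcal N$ with probability proportional to $e^{-\tau nD(t)/2}$, where

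$$
D(t)=\max_{s,s'\in\mathcal N}\big|(F_n-F_t)\{f_s>f_{s'}\}\big|.
$$

This is $\tau$-private. If $t_0$ is the net point nearest to $\theta$, Hoeffding's inequality and the selection rule give

$$
d_{TV}(F_{\hat t},F_{t_0})\le D(\hat t)+D(t_0)=O_P\Big(\log^{-2}n+\sqrt{d\log\log n/n}\Big).
$$

Thus $\|\hat t-\theta\|=o_P(1/\log n)$. The set $E=\{|\log(f_\theta/f_{\hat t})|>\tau/2\}$ therefore has mass $o_P(1/n)$ under both laws. Taking $H$ with density proportional to $f_\theta1_{E^c}+f_{\hat t}1_E$ verifies Condition 2, along any sequence of parameters.

**Example 3: M-estimators.** Fix $p$ and $F$. Let $T$ minimize $\sum_i\rho(x_i,\theta)$ over $\mathbb R^p$, with $\rho$ convex in $\theta$. Suppose $\Psi=-\nabla_\theta\rho$ is bounded, and Lipschitz in $\theta$ uniformly in $x$. At $\theta_0=T(F)$, assume that $\Psi(x,\cdot)$ is continuously differentiable near $\theta_0$ for almost every $x$, that $M=-\mathbb E\dot\Psi(X_1,\theta_0)$ is positive definite, and that $\gamma(T,F)>0$. At kinks, give $\dot\Psi$ any uniformly bounded value.

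Average $\Psi(\cdot,\theta)+M\theta$ over a data set obtained from $X$ by deleting or replacing one record. By dominated convergence and the law of large numbers, this average has Lipschitz constant $o_P(1)$ on $\|\theta-\theta_0\|\le n^{-1/4}$, uniformly over such data sets. The average of $\Psi(\cdot,\theta_0)$ is $O_P(n^{-1/2})$. The contraction principle gives a unique root in the ball, which is interior and by convexity is the unique minimizer.

Subtracting two estimating equations now gives, uniformly over $i$ and $x'$ with $x'_{-i}=X_{-i}$,

$$
n\{T(x')-T(X_{-i})\}=M^{-1}\Psi(x_i',\theta_0)+o_P(1).
$$

The empirical gross-error sensitivities of these data sets converge uniformly to $\gamma(T,F)$, so Condition 1 holds. This includes Huber's location estimator at the normal model, to which Remark 1 also applies.

### 3.4 Lower bounds

The factor $\sqrt{\log n}$ is needed even for a linear statistic and a known distribution.

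**Theorem 4.** Let $p=n$, let $F$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$, let $T$ be the sample mean, and let $\gamma\equiv1$. Conditions 1 and 2 hold with $\mathfrak F=\{F\}$. If $\limsup\lambda/m<2$, then every sequence of $(\varepsilon,1/n)$-private algorithms satisfies $\mathbb E_F\,d_{TV}(\tilde A(X),A_\lambda(X))\to1$.

Nor can a different kind of noise improve the rate (3).

**Theorem 5.** There is a universal $c>0$ with the following property. Fix $\varepsilon\in(0,1]$. For all large $n$ and all $p\le\sqrt n$, there is a distribution $F$ on the unit ball of $\mathbb R^p$ such that every $(\varepsilon,1/n)$-private algorithm satisfies

$$
\mathbb P_F\Big(\|\tilde A(X)-\bar X\|\ge \frac{c\,m\sqrt p}{\varepsilon n}\Big)\ge\frac1{20}.
$$

Here the sample mean satisfies Condition 1 with $\gamma\equiv2$. Finally, Condition 2 cannot be dropped, and the dimension in Example 2 is optimal up to logarithmic factors.

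**Proposition 1.** In each of the following cases there is a real statistic $T$ which, with probability tending to one uniformly over the model, is unchanged by every deletion or replacement of one record.

(i) The model is a suitable family of discrete distributions. For any fixed $\varepsilon$ and any $\delta\to0$, every $(\varepsilon,\delta)$-private sequence has $\sup_F\mathbb P_F(|\tilde A-T|\ge1/2)\ge(1+e^{3\varepsilon})^{-1}-o(1)$.

(ii) The model is $\{N(\theta,I_n):\|\theta\|\le1\}$. For $\varepsilon<1/400$, every $\varepsilon$-private sequence has $\sup_F\mathbb P_F(|\tilde A-T|\ge1/2)\to1$.

## 4 Purely private inference

Since $T$ is arbitrary, Theorem 1 applies to noisy p-values as well.

**Example 4: Wald p-values.** Let $U$ be a fixed affine function of an estimator from Example 3, standardized so that $\sqrt nU\to_dN(0,I_k)$ under the null. The p-value is $\phi(\sqrt nU)$, where $\phi(u)=\mathbb P(\chi_k^2>\|u\|^2)$. We keep the factor $\sqrt n$ when a record is deleted. The level gross-error sensitivity used by Avella-Medina (2021) equals

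$$
\sqrt n\Big\{\sup_z\big|\nabla\phi(\sqrt nU)^T\,\mathrm{IF}(z;U,F)\big|+o_P(1)\Big\}.
$$

The supremum is at least $\|\nabla\phi(\sqrt nU)\|$, because the influence function has identity covariance. Away from the origin, $\nabla\phi$ is continuous and nonzero. The uniform expansion in Example 3 therefore gives Condition 1 for the p-value.

Under Condition 2, the noisy p-value is thus equivalent to a purely private one under the null. The equivalence persists under contiguous alternatives, so asymptotic level and local power are preserved.

Decisions can be released without noise, and existing approximately private procedures can be purified on the same sample.

**Corollary 1.** Assume Condition 2 and fix $\varepsilon>0$.

(i) Let $T$ take countably many values, as a test decision or a selected model does. There is an $\varepsilon$-private sequence with $\mathbb P_F(\tilde A\ne T)\to0$ for every $F\in\mathfrak F$ under which the probability that some single replacement changes $T$ tends to zero.

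(ii) Let $A$ have densities and be $(a,\delta)$-private, with $a<\varepsilon/4$ fixed and $n\delta\to0$. There is an $\varepsilon$-private sequence with $\mathbb E_F\,d_{TV}(\tilde A(X),A(X))\to0$ for all $F\in\mathfrak F$.

## 5 Concluding remarks

Within a sufficiently regular model, the effect of one record on a typical sample is enough to calibrate purely private noise. The factor $\sqrt{\log n}$ is unnecessary in fixed dimension and has the correct order in high dimension.

Three questions remain open. The dimension-free threshold for $\lambda/\sqrt{2\log n}$ lies between 2 and 4, and the gap comes entirely from the normalization in Theorem 2. The construction solves an optimization problem over all data sets, and we do not know when it can be made efficient. Lastly, our accuracy guarantees extend to contiguous contamination, but we have not established them for arbitrary gross errors.

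## Appendix A: proofs of the main results

### Proof of Theorem 1

We bound the defect of $A_\lambda$ and apply Theorem 3. Fix $a$ with $\limsup\varepsilon m/\lambda<a<\varepsilon/4$, and put $\zeta_0=1/32$. Let $q_i$ be the density of $N(T(x_{-i}),\sigma(x_{-i})^2I_p)$ if $\zeta_i(x)\le\zeta_0$, and zero otherwise.

Fix $x$, put $\bar\zeta=\min(\zeta(x),\zeta_0)$, and write $y=T(x)+\sigma(x)Z$. For each $i$ with $\zeta_i(x)\le\zeta_0$, set

$$
u_i=\log\frac{\sigma(x)}{\sigma(x_{-i})},\qquad v_i=\frac{T(x_{-i})-T(x)}{\sigma(x_{-i})}.
$$

By (2), $|u_i|\le\bar\zeta/\sqrt p$ and $\|v_i\|\le e^{\bar\zeta}\varepsilon/\lambda$. With $W=(\|Z\|^2-p)/\sqrt p$,

$$
\log\frac{q_i}{q}=-\frac p2(e^{2u_i}-1-2u_i)-\frac{\sqrt p}{2}(e^{2u_i}-1)W+e^{u_i}\langle v_i,Z\rangle-\frac{\|v_i\|^2}{2}.
$$

Let $\Lambda$ be the maximum of $|\log(q_i/q)|$ over these indices, or zero if there are none. Then

$$
\Lambda\le2\bar\zeta^2+2\bar\zeta|W|+e^{2\bar\zeta}\frac{\varepsilon}{\lambda}\Gamma+\frac{\varepsilon^2}{\lambda^2}, \tag{4}
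$$

where $\Gamma$ is the maximum of $|\langle v,Z\rangle|$ over at most $n$ unit vectors $v$.

We have $\mathbb E\Gamma\le\min\{\sqrt p,\sqrt{2\log(2n)}\}\le m+2$. Since $\Gamma$ is 1-Lipschitz in $Z$, Gaussian concentration gives $\mathbb Ee^{s(\Gamma-\mathbb E\Gamma)}\le e^{s^2/2}$. Also $\mathbb Ee^{sW}\le e^{2s^2}$ for $|s|\le1/4$.

By (4) and Cauchy–Schwarz, $\mathbb Ee^{2\Lambda}\le C$ for all $x$ and all large $n$, with $C$ depending only on $\varepsilon$. By (4) and the choice of $a$, $\mathbb P(\Lambda>a)\to0$ as $n\to\infty$ and $\bar\zeta\to0$, uniformly in $x$. The definition of the defect gives

$$
\eta(x)\le1\{\zeta(x)>\zeta_0\}+2\,\mathbb E\big[e^\Lambda1\{\Lambda>a\}\big]
\le1\{\zeta(x)>\zeta_0\}+2\sqrt{C\,\mathbb P(\Lambda>a)}.
$$

Hence $\eta$ is uniformly bounded for large $n$, and $\mathbb E_F\eta\to0$ under Condition 1. Theorem 3 applies. For the finitely many remaining $n$, use a constant algorithm. ∎

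### Proof of Theorem 2

We apply Lemma 1 of Appendix B with $f=\underline q$ and $b=2a$, using the notation introduced there. Since $f\le e^aq_i$ and $q_i$ does not depend on $x_i$, we have $e^{-2a}M_if\le e^{-a}q_i$. Thus $f\le Sf\le\overline q$, and $Sf$ is integrable.

The lemma gives a function $h$ that is $(2a+4\tau)$-smooth in $x$. For every admissible $\Pi$,

$$
\mathbb E_\Pi\int|h-q|\,d\nu\le\mathbb E_\Pi\int\{|h-f|+(q-f)\}\,d\nu\le(1+1/\tau)\,\mathbb E_\Pi\eta. \tag{5}
$$

The function $N(x)=\int h(x,y)\,d\nu(y)$ is also $(2a+4\tau)$-smooth. It is finite almost everywhere, hence everywhere. If it vanishes somewhere it vanishes identically. In that case the right side of (5) is at least one, and a constant algorithm suffices.

Otherwise let $\tilde A$ have density $h/N$, which is $(4a+8\tau)$-smooth. Then

$$
d_{TV}(\tilde A(x),A(x))\le\tfrac12|1-N(x)|+\tfrac12\int|h-q|\,d\nu\le\int|h-q|\,d\nu,
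$$

and (5) completes the proof. ∎

### Proof of Theorem 3

Choose $\tau>0$ with $4a+25\tau\le\varepsilon$, and let $B$ bound the defects. For each possible pilot value $G$, let $\tilde A^G$ be given by Theorem 2 with $P=G^n$ and parameter $3\tau$. Run the $\tau$-private pilot and then $\tilde A^{\hat F}$ on the same data. By composition, this is $\varepsilon$-private.

Put $r_G(x)=\mathbb P(\hat F(x)=G)$, which is positive and $\tau$-smooth, and $e_G(x)=d_{TV}(\tilde A^G(x),A(x))$. By convexity, the quantity to be bounded is at most $\sum_G\int r_Ge_G\,dF^n$.

Fix $\beta>0$ and consider $G$ with $n\Delta_\tau(F,G)<\beta$. Choose $H$ with $d_{TV}(F,H)<\beta/n$ and $e^{-\tau}\le dH/dG\le e^\tau$ everywhere. The function $r_G\,dH^n/dG^n$ is $3\tau$-smooth. After normalizing it, Theorem 2 gives

$$
\int r_Ge_G\,dH^n\le C_\tau\int r_G\,\eta\,dH^n,\qquad C_\tau=1+1/(3\tau). \tag{6}
$$

To return to $F$, let $D=|H-F|$, a measure of mass at most $2\beta/n$. Expanding the product shows $|H^n-F^n|\le(F+D)^n-F^n$. By smoothness, integrating one coordinate of $r_G$ against $D$ gives at most $2e^\tau\beta/n$ times its integral against $F$. Therefore

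$$
\int r_G\,d|H^n-F^n|\le\beta'\,\mathbb P_F(\hat F=G),\qquad\beta'=\exp(2e^\tau\beta)-1.
$$

Use this on both sides of (6), sum over such $G$, and bound $e_G$ by one for the other values of $G$:

$$
\mathbb E_F\,d_{TV}(\tilde A(X),A(X))\le C_\tau\mathbb E_F\eta+(1+C_\tau B)\beta'+\mathbb P_F\{n\Delta_\tau(F,\hat F)\ge\beta\}.
$$

Let $n\to\infty$ and then $\beta\to0$. ∎

### Proof of Theorem 4

We have $n\|T(x')-T(X_{-i})\|\le1+\|T(X_{-i})\|=1+o_P(1)$ uniformly, since $\mathbb E\|\bar X\|^2=1/n$. This gives Condition 1. The constant pilot $\hat F=F$ gives Condition 2.

Adding independent Gaussian noise to both algorithms preserves privacy and cannot increase their distance. We may therefore assume $\lambda=2c\sqrt{2\log n}$ for a fixed $c\in(0,1)$. Rescale the outputs by $n$, so that $A_\lambda$ returns $Y=\sum_iX_i+sZ$ with $s=\lambda/\varepsilon$. Let $q$ be its density. Expectations below refer to this law of $(X,Y)$.

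Fix $c'\in(c,1)$ and put $t=c'\sqrt{2\log n}$. Then $2t/s=\varepsilon+\kappa$ for a fixed $\kappa>0$. Let $V_i=\langle X_i,Z\rangle$ and $E_i=\{t\le V_i\le2t\}$. The probability $\pi=\mathbb P(E_i)$ satisfies $n\pi\to\infty$.

Let $\Phi_i$ change the sign of $x_i$ and leave $y$ fixed. It preserves $F^n\otimes\text{Lebesgue}$, sends $V_i$ to $-V_i-2/s$, and satisfies

$$
(q\circ\Phi_i)/q=\exp(-2V_i/s-2/s^2).
$$

Consequently, for bounded $\varphi$,

$$
\mathbb E[1_{E_i}\,\varphi\circ\Phi_i]=\mathbb E[\psi(V_i)\varphi],\qquad
\psi(v)=1\{t\le-v-2/s\le2t\}\,e^{-2v/s-2/s^2}. \tag{7}
$$

The function $\psi$ is uniformly bounded, and $\mathbb E\psi(V_i)=\pi$. Given $X$, the $V_i$ are standard normal, and $V_i,V_j$ are independent unless $X_i=\pm X_j$. That event has probability $1/n$. Hence the averages

$$
N=\frac1{n\pi}\sum_i1_{E_i},\qquad N'=\frac1{n\pi}\sum_i\psi(V_i)
$$

have mean one and variance $O(1/(n\pi))$.

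Let $\tilde q$ be the density of the absolutely continuous part of the output law of $\tilde A$. Put

$$
R=\tilde q/q,\qquad D_i=(\tilde q-e^\varepsilon\tilde q\circ\Phi_i)_+/q.
$$

Then $\mathbb ER\le1$, and privacy gives $\mathbb ED_i\le1/n$. On $E_i$ we have $R\circ\Phi_i\ge e^\kappa(R-D_i)\ge0$. Apply (7) to $\varphi=\chi(R)$, where $\chi(r)=r/(1+r)$ is increasing and 1-Lipschitz, and sum over $i$:

$$
\mathbb E[N'\chi(R)]\ge\mathbb E[N\chi(e^\kappa R)]-e^\kappa/(n\pi).
$$

Since $N,N'\to1$ in $L^1$, we obtain $\mathbb E[\chi(e^\kappa R)-\chi(R)]\to0$. The integrand is bounded away from zero on compact subsets of $(0,\infty)$, and $R$ is tight. Thus $R\to0$ in probability. The expected total variation distance equals $1-\mathbb E\min(R,1)$, which tends to one. ∎

### Proof of Theorem 5

We carry out a packing argument, in the manner of Hardt and Talwar (2010), separately in blocks of coordinates. Put

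$$
b=\min\{p,\lfloor\tfrac18\log_2n\rfloor\},\qquad J=\lfloor p/b\rfloor,\qquad k=\lceil b/(4\varepsilon)\rceil.
$$

By a volume argument, the unit ball of $\mathbb R^b$ contains $4^b$ nonzero points at mutual distances at least $1/5$. Place a copy $\mathcal V_j$ of this set in each of $J$ disjoint coordinate blocks. Let $F$ give mass $1/2$ to the origin and spread the rest uniformly over $\bigcup_j\mathcal V_j$. Each of these points has $nF\{v\}\ge n^{1/4}/2$.

Obtain $X^v$ by changing $k$ uniformly chosen zero records of $X$ to $v$. This is possible with probability $1-o(1)$. On that event, the law of $X^v$ has density

$$
\binom{N_v}{k}\binom{N_0+k}{k}^{-1}\Big(\frac{F\{0\}}{F\{v\}}\Big)^k
$$

with respect to $F^n$, where $N_v$ and $N_0$ count the records equal to $v$ and $0$. Since $k=O(\log n)$ and the counts have relative fluctuations $O_P(n^{-1/8})$, this density tends to one in probability. Hence the law of $X^v$ is within $o(1)$ of $F^n$ in total variation, uniformly in $v$ and $p$.

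Let $\beta_j$ be the probability that block $j$ of $n(\tilde A(X)-\bar X)$ has norm at least $k/10$. For $v\in\mathcal V_j$, let $O_v$ be the set of outputs $y$ for which block $j$ of $n(y-\bar X)-kv$ has norm less than $k/10$. Given $X$, these sets are disjoint. Applying privacy $k$ times, conditionally on $(X,X^v)$, gives

$$
1-\beta_j-o(1)\le\mathbb P(\tilde A(X^v)\in O_v)\le e^{k\varepsilon}\,\mathbb P(\tilde A(X)\in O_v)+ke^{k\varepsilon}/n.
$$

Average over $v$. We have $e^{k\varepsilon}4^{-b}\le e^{5/4}/4<0.88$ and $ke^{k\varepsilon}/n\to0$. Thus $\beta_j\ge1/10$ for all $j$ when $n$ is large.

It follows that with probability at least $1/20$, at least $J/20$ blocks have error at least $k/10$. On that event,

$$
n\|\tilde A-\bar X\|\ge\sqrt{J/20}\;k/10\ge\sqrt{pb}/(40^{3/2}\varepsilon).
$$

Finally, $b$ is at least a universal multiple of $m^2$. ∎

### Proof of Proposition 1

(i) We use polynomial secret sharing (Shamir, 1979). Take a finite field with at least $n^3$ elements. For a polynomial $Q$, let $F_Q$ be the law of $(U,Q(U))$ with $U$ uniform. The model comprises the $F_Q$ for which $Q$ has degree at most $n-4$ or is monic of degree $n-3$. Let $T=1$ if the graph of some monic polynomial of degree $n-3$ contains $n-1$ distinct records, and $T=0$ otherwise.

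With probability tending to one the $U_i$ are distinct. Two different polynomials of degree at most $n-3$ cannot share $n-2$ points. Hence $T$ then indicates whether $Q$ is of the second kind, even after one deletion or replacement.

Let $Q_0$ be uniform of the first kind and put $Q_1(u)=Q_0(u)+\prod_{i\le n-3}(u-U_i)$. Then $Q_1$ is uniform of the second kind and independent of the $U_i$. The two resulting samples differ in at most three records. The average errors $\beta_0,\beta_1$ of the test $1\{\tilde A\ge1/2\}$ therefore satisfy $1-\beta_1\le e^{3\varepsilon}\beta_0+o(1)$, which gives the claim.

(ii) Choose $N=\lceil e^{n/400}\rceil$ unit vectors $\theta_j$ with pairwise inner products at most $1/2$. For large $n$ a random choice works, since each pair fails with probability at most $e^{-n/8}$. Let $T$ be the first index maximizing $\sum_i\operatorname{sign}\langle x_i,\theta_j\rangle$.

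Under $\theta_j$, the summands have mean above $0.68$ for index $j$ and below $0.39$ for every other index. By Hoeffding's inequality, all sums are within $n/10$ of their means with probability at least $1-2Ne^{-n/200}\to1$. Then $T=j$ with margin at least $0.09n$.

Comparison with any fixed data set gives $\sum_j\mathbb P_{\theta_j}(|\tilde A-j|<1/2)\le e^{\varepsilon n}=o(N)$. Hence the smallest summand tends to zero. ∎

### Proof of Corollary 1

For (i), take $q(y\mid x)=1\{y=T(x)\}$ and $a=0$. Let $q_i=q$ if $T$ is constant as record $i$ varies, and $q_i=0$ otherwise. The defect is then the indicator that some replacement changes $T$.

For (ii), let $q_i$ be the density of $A$ when record $i$ is replaced by a fixed value. Both $\int(q-e^aq_i)_+\,d\nu$ and $\int(e^{-a}q_i-q)_+\,d\nu$ are at most $\delta$, so $\eta\le2n\delta$.

Apply Theorem 3 in both cases. ∎

## Appendix B: a weighted Plünnecke inequality

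Let $P=P_1\otimes\dots\otimes P_n$. Functions in this appendix are nonnegative and measurable on $\mathfrak X^n\times\mathcal Y$, and integrals are with respect to $P\otimes\nu$.

For $I\subset\{1,\dots,n\}$, let $M_Iu$ be the essential supremum of $u$ over the records in $I$, with $M_\emptyset u=u$. By Fubini's theorem, $M_I$ preserves measurability and equality almost everywhere, and commutes with countable suprema. Moreover $M_IM_J=M_{I\cup J}$, and $u\le M_Iu$ almost everywhere. For $b\ge0$ define

$$
Su=\max\{u,\ e^{-b}M_1u,\dots,e^{-b}M_nu\},\qquad\text{so that}\qquad
S^ku=\max_{|I|\le k}e^{-b|I|}M_Iu. \tag{8}
$$

**Lemma 1.** Suppose $Sf$ is integrable and $\tau>0$. There is a function $h$, with values in $[0,\infty]$, such that $h(\cdot,y)$ is $(b+4\tau)$-smooth for every $y$, and

$$
\int w\,|h-f|\le\frac1\tau\int w\,(Sf-f)
$$

for every $\tau$-smooth $w:\mathfrak X^n\to(0,\infty)$.

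*Proof.* The iterates $S^kf$ may grow very fast. We replace $f$ by a minorant whose iterates grow slowly. Steps 1 and 3 adapt the argument of Petridis (2012).

*Step 1: a minimizer.* Put $K=e^{2\tau}$ and $\mathcal J(u)=\int Su-K\int u$. Let $\mathcal J^*$ be its infimum over $0\le u\le f$. Since $S$ is monotone and preserves maxima,

$$
\mathcal J(u\vee v)+\mathcal J(u\wedge v)\le\mathcal J(u)+\mathcal J(v).
$$

Choose $u_j$ with $\mathcal J(u_j)\le\mathcal J^*+2^{-j}$. The displayed inequality and monotone convergence show that $\bar u_j=\sup_{l\ge j}u_l$ satisfies $\mathcal J(\bar u_j)\le\mathcal J^*+2^{1-j}$. Let $g=\lim_j\bar u_j$. Since $Sg\le S\bar u_j$ and $\int\bar u_j\to\int g$, we have $\mathcal J(g)=\mathcal J^*$.

*Step 2: adding symmetries.* Replace the $i$th factor $(\mathfrak X,P_i)$ by $(\mathfrak X^{\mathbb Z},P_i^{\mathbb Z})$, identifying the original record with entry zero. The operators $M_I$ and $S$ act as before on functions of the original records.

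The function $g$ remains a minimizer on this larger space. Indeed, let $0\le u\le f$ there, and let $u_\omega$ be the section obtained by fixing all additional entries $\omega$. We have $u\le M_iu$ almost everywhere, and $M_iu$ does not depend on factor $i$. Hence $S(u_\omega)\le(Su)_\omega$ almost everywhere, for almost every $\omega$. It follows that $\mathcal J(u)\ge\mathbb E_\omega\mathcal J(u_\omega)\ge\mathcal J(g)$.

Let $\vartheta_i$ be the shift in factor $i$. It is a measure-preserving bijection, and composition with it commutes with $S$. It is ergodic on that factor, so

$$
M_iu=\sup_{j\in\mathbb Z}u\circ\vartheta_i^j\quad\text{almost everywhere.} \tag{9}
$$

*Step 3: propagation.* On the larger space, call $u$ *tame* if $Su$ is integrable and

$$
\int(Su-Sv)_+\le K\int(u-v)_+\quad\text{for every $v$ with $Sv$ integrable.} \tag{10}
$$

The function $g$ is tame, because $\mathcal J(g)\le\mathcal J(g\wedge v)$ and $(Sg-Sv)_+\le Sg-S(g\wedge v)$. Positive multiples and shifts of tame functions are tame.

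An integrable supremum $u=\sup_{j\ge1}u_j$ of tame functions is also tame. To see this, put $v_0=v$ and $v_j=v_{j-1}\vee u_j$. Applying (10) to $u_j$ and $v_{j-1}$ gives

$$
\int(Sv_j-Sv_{j-1})\le K\int(v_j-v_{j-1}).
$$

Summing over $j$ proves (10) for $u$, and also that $Su$ is integrable.

By (8) and (9), if $u$ is tame then $Su$ is an integrable countable supremum of tame functions. Hence every $S^kg$ is tame. We now return to the original space, where (10) remains valid for these functions.

*Step 4: weights.* Let $w$ be $\tau$-smooth, and so bounded. Write $\|u\|_w=\int w|u|$. For $c>0$ let $W=\{w>c\}$ and $W^+=\{w>e^{-\tau}c\}$. Every neighbor of a point of $W$ lies in $W^+$.

In (10), replace $v$ by the function equal to $v$ on $W^+$ and to $u$ elsewhere. This does not change $Sv$ on $W$, so

$$
\int_W(Su-Sv)_+\le K\int_{W^+}(u-v)_+ .
$$

Take $u=S^kg$ and $v=S^{k-1}g$, and integrate over $c$. The increments $d_k=\|S^kg-S^{k-1}g\|_w$ then satisfy

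$$
d_{k+1}\le Ke^\tau d_k=e^{3\tau}d_k. \tag{11}
$$

Next let $u$ equal $f$ on $W$ and $g$ elsewhere. Then $Su\le Sf$, and $Su=Sg$ outside $W^+$. The inequality $\mathcal J(g)\le\mathcal J(u)$ gives

$$
K\int_W(f-g)\le\int_{W^+}(Sf-Sg).
$$

Integrate over $c$ and use $Sf-Sg=(Sf-f)+(f-g)-(Sg-g)$. Since $Ke^{-\tau}=e^\tau$, we obtain

$$
d_1+(e^\tau-1)\|f-g\|_w\le\|Sf-f\|_w. \tag{12}
$$

The function $g$ was chosen without reference to $w$.

*Step 5: the smooth function.* Fix a version of $g$ and define, at every point,

$$
g_I=\min_{J\supset I}M_Jg,\qquad h=\max_I e^{-(b+4\tau)|I|}g_I.
$$

The function $g_I$ does not depend on the records in $I$ and increases with $I$. If $x,x'$ differ only in record $i$, then

$$
g_I(x',y)\le g_{I\cup\{i\}}(x',y)=g_{I\cup\{i\}}(x,y).
$$

Thus $h(\cdot,y)$ is $(b+4\tau)$-smooth, with no exceptional set.

Almost everywhere $g_I=M_Ig$, so (8) gives $h=\sup_{k\ge0}e^{-4\tau k}S^kg$. Consequently

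$$
0\le h-g\le\sum_{k\ge1}e^{-4\tau k}(S^kg-S^{k-1}g).
$$

By (11), $\|h-g\|_w\le d_1e^{-4\tau}/(1-e^{-\tau})\le d_1/(e^\tau-1)$. Combining this with (12),

$$
\|h-f\|_w\le\frac{d_1}{e^\tau-1}+\|f-g\|_w\le\frac{\|Sf-f\|_w}{e^\tau-1}\le\frac{\|Sf-f\|_w}{\tau}.\qquad∎
$$
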